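# Learning Exact Topology of a Loopy Power Grid from Aliased Ambient Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The phase test of Talukdar et al. recovers the lines of a loopy power grid from ambient voltage angles without knowing the disturbance spectra. It relies on a model in which sampling causes no aliasing. We treat exact samples of the continuous-time swing equations under band-limited disturbances, and determine how slowly the meters may report. For every connected graph on $N\ge3$ buses, almost all parameter values and generic disturbance spectra, any sampling rate above $1/N$ of the Nyquist rate determines the topology. It also determines all susceptances, inertias and dampings up to one common factor. The factor $N$ cannot be improved. If every meter adds noise of unknown spectrum, the sharp factor for topology recovery is $N-1$. The reconstruction uses only linear algebra.

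## 1. INTRODUCTION

Ambient load fluctuations excite the swing dynamics of a grid, so recorded phase angles carry information about its lines. Measurements are often reported or archived more slowly than the signals vary. Several physical frequencies then fold onto each observed frequency. If the disturbance spectra are unknown, every additional alias brings $N$ unknown functions into the problem. This article asks how many aliases can be tolerated.

### 1.1 Prior Work

Non-causal Wiener filters reveal the neighbors and two-hop neighbors of a node [2]. Theorem 4.1 of Talukdar et al. [1] shows that the filter of a strict two-hop pair has phase $\pi$ at every frequency. This separates such pairs from lines, apart from exceptional parameter values. The exceptions are characterized in [3], and sample complexity bounds appear in [4]. These works replace the differential equation by a difference equation running at the sampling rate. Their proofs use a sparse factorization of the inverse spectrum, which is lost when aliases are added together.

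Related work treats known input spectra [5] and corrupted or noisy measurements [6, 7]. Tyloo, Delabays and Jacquod [8] obtain hop distances from correlations of time derivatives.

Aliasing is a classical obstacle to identifying continuous-time systems [9, 10], and has been studied for networks [11] and subsampled autoregressions [12, 13]. Those results concern finitely parametrized dynamics driven by white noise. We know of no exact recovery theorem for aliased data with nonparametric disturbance spectra.

### 1.2 Contribution

The phase test applies at observed frequencies with one alias. Theorem 4.1 below recovers the topology with up to $N-1$ aliases, or $N-2$ with noisy meters. The competing grid may have any topology, any parameters and any disturbance spectra in the band. Theorem 5.1 shows that the guarantee fails with one more alias. For a generic 39-bus grid, the critical rate is thus $1/39$ of the Nyquist rate.

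The proof first extracts from the data a space of rational matrices, which is a sum of one subspace per alias. Intersecting this space with its frequency shifts isolates a single alias. That subspace contains essentially one symmetric matrix, whose entries display the hop distances. The main technical step is that $N$ aliases give independent subspaces on every connected graph.

Several ingredients have precedents. Counting $N^2$ covariance entries against a larger number of sources than sensors is the basis of Khatri–Rao methods [14]. Comparing shifted subspaces is in the spirit of ESPRIT [15]. Lemma 4.2 combines the fluctuation–dissipation identity, the imaginary-part calculation of [1, 3], and a frequency-domain form of the distance idea in [8].

Section 2 gives the model and Section 3 constructs the subspaces. Section 4 contains the recovery theorem and algorithm, and Section 5 the converse.

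## 2. MATHEMATICAL FORMULATION

### 2.1 Swing Model of the Grid

A **grid** is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N\ge3$ buses, with susceptances $b_{ij}>0$ on its lines and positive diagonal inertia and damping matrices $M,D$. Let $\Lambda$ be its weighted Laplacian and $d(i,j)$ its hop distance. The angle deviations satisfy Eq. (1) of [1]:
$$M\ddot\theta+D\dot\theta+\Lambda\theta=p .$$
Put
$$L(s)=s^2M+sD+\Lambda,\qquad T(s)=L(s)^{-1},\qquad t_j(s)=T(s)e_j .$$
Both matrices are symmetric. For real $\omega\ne0$ the matrix $L(\hat\jmath\omega)$ is invertible, since $\operatorname{Im}x^*L(\hat\jmath\omega)x=\omega\,x^*Dx$.

### 2.2 Ambient Disturbances and Sampling

The disturbances $p_j$ are wide sense stationary and mutually uncorrelated. Their spectral densities $\phi_j$ are bounded, even and nonnegative, and vanish outside $(-W,W)$. The bandwidth $W$ is given, and the densities are unknown. The band limit may also come from a low-pass filter $g$ common to all meters, which replaces $\phi_j$ by $|g|^2\phi_j$.

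The meters report $y(n)=\theta(nt_s)+v(n)$. Define
$$\omega_s=2\pi/t_s,\qquad \rho=2W/\omega_s ,$$
so that $\rho$ is the Nyquist rate divided by the sampling rate. We treat two settings together.

- **Noise-free meters:** $v=0$. Set $N_*=N$.
- **Noisy meters:** $v$ is stationary, uncorrelated with $p$, and has an unknown bounded diagonal spectrum $\Phi_v$. Set $N_*=N-1$.

For $\nu\in(0,\omega_s/2)$, write $s_r=\hat\jmath(\nu+r\omega_s)$ and $R(\nu)=\{r\in\mathbb Z:|\nu+r\omega_s|<W\}$. The observed spectrum is
$$\Phi_y(\nu)=\sum_{r\in R(\nu)}\sum_{j=1}^N\phi_j(\nu+r\omega_s)\,A_{j,r}(\nu)+\Phi_v(\nu),\qquad A_{j,r}=t_j(s_r)\,t_j(-s_r)^T. \tag{1}$$
The common angle may drift, so $\Phi_y$ is understood as the spectrum of $y(n+1)-y(n)$ divided by $|e^{\hat\jmath\nu t_s}-1|^2$. A **model** is a grid together with its spectra. Spectra are compared almost everywhere.

A **band with $k$ aliases** is a closed interval $I\subset(0,\omega_s/2)$ of positive length on which $R(\nu)$ is a fixed set $\{r_0,\dots,r_0+k-1\}$. Apart from finitely many $\nu$, the count $|R(\nu)|$ is $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$, and its average is $\rho$. Therefore
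$$\text{a band with }1\le k<N_*\text{ aliases exists if and only if }\rho<N_* . \tag{2}$$

**DEFINITION 1.** The disturbance spectra are *rich* on $I$ if the functions
$$\nu^a\phi_j(\nu+r\omega_s),\qquad 0\le a\le4N^3,\quad j\in\mathcal V,\quad r\in R,$$
are linearly independent in $L^2(I)$.

**LEMMA 2.1.** *Let $\psi_j(\omega)=e^{-c_j\omega^2}$ on $(-W,W)$, with distinct $c_j>0$. These spectra are rich on every band. For any spectra $\phi$ and any band, $\phi+\varepsilon\psi$ is rich for all but finitely many $\varepsilon>0$. Rich spectra form an open dense set in the supremum norm.*

**Proof.** A relation for $\psi$ on $I$ extends analytically to all real $\nu$. The exponents $-c_j(\nu+r\omega_s)^2$ differ pairwise by nonconstant polynomials. Comparing growth as $\nu\to+\infty$ shows that all coefficients vanish.

Richness means that a Gram determinant is nonzero, which is an open condition. For $\phi+\varepsilon\psi$ this determinant is a polynomial in $\varepsilon$, whose leading coefficient is the Gram determinant of $\psi$. ∎

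## 3. SUBSPACE BASED RECONSTRUCTION

We do linear algebra over the field $\mathbb K=\mathbb C(\nu)$ of rational functions. Let $\mathcal D\subset\mathbb K^{N\times N}$ be $\{0\}$ for noise-free meters, and the space of diagonal matrices for noisy meters. For every integer $r$ define
$$V_r=\operatorname{span}_{\mathbb K}\{A_{j,r}:j\in\mathcal V\},\qquad U_{a,m}=\mathcal D+V_a+\dots+V_{a+m-1}.$$
Each $V_r$ has dimension $N$. The substitution $\nu\mapsto\nu+\omega_s$ is an automorphism of $\mathbb K$ and carries $U_{a,m}$ to $U_{a+1,m}$. It preserves dimensions and inclusions. Primes will denote the same objects for a second grid.

**DEFINITION 2.** A grid is *regular* if $U_{0,N_*}=\mathbb K^{N\times N}$.

Since $N_*N+\dim\mathcal D=N^2$, regularity means that the sum defining $U_{a,m}$ is direct for every $a$ and every $m\le N_*$.

**PROPOSITION 3.1.** *Fix any connected graph and any $\omega_s>0$. All grids on that graph are regular, except for parameters $(M,D,b)$ in the zero set of a nonzero polynomial.*

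The proof is in Appendix A. We next show that the data determine $U_{r_0,k}$. Write $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$ and $\delta=4N(N-1)^2$.

**LEMMA 3.2.** *Let $I$ be a band with $1\le k<N_*$ aliases.*

*(a) For every grid, the annihilator of $U_{r_0,k}$ is spanned over $\mathbb K$ by polynomial matrices of degree at most $\delta$.*

*(b) Suppose the spectra are rich on $I$. Let $X$ be a polynomial matrix of degree at most $\delta$ that annihilates $\mathcal D$. Then $\langle X,\Phi_y\rangle=0$ on $I$ if and only if $X$ annihilates $U_{r_0,k}$.*

**Proof.** Put $\chi_r=\det L(s_r)\det L(-s_r)$, a polynomial of degree $4N$. By the adjugate formula, $\chi_rA_{j,r}$ is a polynomial matrix of degree at most $4(N-1)$.

(a) The space $U_{r_0,k}$ is spanned by $kN$ such matrices and by constant matrices. Cramer's rule gives a basis of its annihilator whose entries are minors of the array of these generators. Their degrees are at most $4(N-1)kN\le\delta$.

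(b) The "if" direction follows from (1) and does not need richness. Conversely, suppose $\langle X,\Phi_y\rangle=0$ on $I$. Multiplying by $\prod_{r\in R}\chi_r$ gives
$$\sum_{j,r}f_{j,r}(\nu)\,\phi_j(\nu+r\omega_s)=0,\qquad f_{j,r}=\langle X,A_{j,r}\rangle\prod_{r'\in R}\chi_{r'} .$$
Each $f_{j,r}$ is a polynomial of degree at most $\delta+4(N-1)+4N(k-1)\le4N^3$. Richness forces all of them to vanish. ∎

## 4. DE-ALIASING STEP

**THEOREM 4.1.** *Consider a regular grid and a band $I$ with $1\le k<N_*$ aliases on which the disturbance spectra are rich. Let a second model have the same observed spectrum on $I$. Its grid need not be regular, and its spectra need not be rich. Then*
$$\mathcal E'=\mathcal E .$$
*With noise-free meters, moreover, $(M',D',b')=c\,(M,D,b)$ for a constant $c>0$.*

By (2), Lemma 2.1 and Proposition 3.1, the theorem applies to almost every grid on every connected graph, with generic spectra, whenever $\rho<N_*$. The constant $c$ is unavoidable, because it can be absorbed in the disturbances.

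We first show how a single alias encodes the graph. The degree of a rational function is the degree of its numerator minus that of its denominator.

**LEMMA 4.2.** *For any grid, let $E(s)=T(s)DT(-s)$.*

*(a) The symmetric matrices in $\mathcal D+V_r$ are exactly those in $\mathcal D+\mathbb K\,E(s_r)$.*

*(b) The entry $E_{ij}$ is nonzero and has degree $-4-2d(i,j)$.*

**Proof.** (a) Write $s=s_r$. The identity $L(s)-L(-s)=2sD$ gives
$$E(s)=\frac{T(-s)-T(s)}{2s},$$
so $E$ is symmetric. Since the elements of $\mathcal D$ are symmetric, it remains to find the diagonal matrices $P$ over $\mathbb K$ for which $T(s)PT(-s)$ is symmetric.

Adding a multiple of $D$, we may assume $P$ is invertible. Put $Q=P^{-1}$ and $H=s^2M+\Lambda$. The inverse matrix $(H-sD)Q(H+sD)$ is symmetric. Subtracting its transpose gives
$$2s\,(HQD-DQH)=0 .$$
On a line $(i,j)$ this says $b_{ij}(Q_iD_i-Q_jD_j)=0$. By connectivity $QD$ is scalar, so $P$ is a multiple of $D$.

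(b) Expand $T$ in a Neumann series about the diagonal of $L$. As $s\to\infty$,
$$T_{ij}(\pm s)=(c_{ij}+o(1))\,s^{-2-2d(i,j)} .$$
Here $c_{ij}>0$ is the sum, over shortest paths from $i$ to $j$, of the product of the susceptances divided by the product of the inertias along the path. In
$$E_{ij}=\sum_mD_mT_{im}(s)T_{mj}(-s),$$
the terms of highest degree are those with $d(i,m)+d(m,j)=d(i,j)$. Their leading coefficients are positive and cannot cancel. ∎

The case $P\propto D$ is the one in which all Wiener filters are real, so it belongs to the exceptional cases for the phase test. Here it is the matrix from which the lines are read.

**Proof of Theorem 4.1.**

*Step 1: the sums agree.* Let $X$ be a polynomial matrix of degree at most $\delta$ that annihilates $U'_{r_0,k}$. By (1) for the second model, $\langle X,\Phi_y\rangle=0$ on $I$. By Lemma 3.2(b), $X$ annihilates $U_{r_0,k}$. Applying Lemma 3.2(a) to the second grid gives $U_{r_0,k}\subseteq U'_{r_0,k}$. Regularity gives
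$$\dim U_{r_0,k}=kN+\dim\mathcal D\ge\dim U'_{r_0,k},$$
so the two spaces are equal. This is an identity of rational subspaces, and we may shift $\nu$ in it. Hence
$$U_{a,k}=U'_{a,k}\qquad\text{for every }a\in\mathbb Z. \tag{3}$$

*Step 2: the aliases separate.* Adding (3) for $a$ and $a+1$ gives $U_{a,k+1}=U'_{a,k+1}$. Since $k+1\le N_*$, this space has dimension $(k+1)N+\dim\mathcal D$. Its defining sum is therefore direct for both grids. For $2\le m\le k$ it follows that
$$U_{a,m}\cap U_{a+1,m}=U_{a+1,m-1}, \tag{4}$$
and the same holds with primes. Downward induction from (3) yields
$$\mathcal D+V_0=\mathcal D+V_0' .$$

*Step 3: the lines agree.* By Lemma 4.2(a), there is $f\in\mathbb K$ with $E'_{ij}(s_0)=f\,E_{ij}(s_0)$ for all $i\ne j$. By Lemma 4.2(b), $f\ne0$ and $d'(i,j)-d(i,j)$ is the same for all pairs $i\ne j$. Both distances have minimum $1$. Thus $d'=d$ and $\mathcal E'=\mathcal E$.

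*Step 4: the parameters agree.* For noise-free meters we have $V_0=V_0'$. The rank of $T(s_0)PT(-s_0)$ is the number of nonzero entries of $P$. The rank-one matrix $A'_{j,0}$ is therefore a multiple of some $A_{m,0}$, and $t_j'$ is proportional to $t_m$.

The unique entry of highest degree in $t_j'$ is entry $j$, and in $t_m$ it is entry $m$. So $m=j$, and $L'=CL$ for a diagonal rational matrix $C$. On each line, $b'_{ij}=C_ib_{ij}=C_jb_{ij}$. By connectivity, $C$ is a positive constant times the identity. ∎

### 4.1 Learning Algorithm

The proof gives the following procedure.

**Algorithm 1: Topology Learning from Aliased Spectra**

**Input:** $\Phi_y$ on a band $I$, the rate $\omega_s$, and the meter setting $\mathcal D$.
**Output:** the set of lines.

1. Find all polynomial matrices $X$ of degree at most $\delta$ that annihilate $\mathcal D$ and satisfy $\int_I|\langle X,\Phi_y\rangle|^2d\nu=0$.
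2. Let $\hat U$ be their common kernel in $\mathbb K^{N\times N}$, and set $k=(\dim\hat U-\dim\mathcal D)/N$.
3. Compute $\hat V=\bigcap_{a=0}^{k-1}\hat U(\nu+a\omega_s)$.
4. Choose a symmetric, non-diagonal $Y\in\hat V$.
5. Return the pairs $i\ne j$ for which $Y_{ij}$ has the largest degree.

Under the hypotheses of Theorem 4.1, the output is $\mathcal E$. Indeed, Lemma 3.2 gives $\hat U=U_{r_0,k}$, repeated use of (4) gives $\hat V=\mathcal D+V_{r_0+k-1}$, and Lemma 4.2 justifies the last two steps. Step 1 is the kernel of a Gram matrix of size $O(N^5)$. The other steps are linear systems over $\mathbb K$ whose sizes and degrees are polynomial in $N$.

Algorithm 1 assumes exact spectra. For estimated spectra, a least-squares fit is consistent.

**COROLLARY 4.3.** *Assume the hypotheses of Theorem 4.1. Consider a class of models containing the true one, in which the grids range over a compact set, all line susceptances are at least some $b_{\min}>0$, and all spectra are bounded by a common constant. There is $\epsilon>0$ such that, whenever $\|\hat\Phi-\Phi_y\|_{L^2(I)}<\epsilon$, every best $L^2(I)$ fit to $\hat\Phi$ in the class has line set $\mathcal E$.*

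**Proof.** Suppose that models with wrong line sets had observed spectra converging to $\Phi_y$. Pass to a subsequence along which the line set is fixed, the parameters converge, and the disturbance and meter spectra converge weakly. The limiting grid has the same wrong line set, because of $b_{\min}$. The matrices $A'_{j,r}$ converge uniformly on $I$, so by (1) the limiting model reproduces $\Phi_y$. This contradicts Theorem 4.1.

Hence all wrong models are at distance at least some $2\epsilon>0$ from $\Phi_y$. A best fit is at distance less than $2\epsilon$. ∎

## 5. LIMITS OF RECOVERY

We now show that the threshold cannot be moved. A *weak extension* of a grid adds any chosen set of missing lines with sufficiently small positive susceptances, and keeps all other parameters.

**THEOREM 5.1.** *Consider a regular grid whose graph is not complete.*

*(a) Let $N_*\le\rho<\infty$. There is a finite set $Z$ with the following property. Let $F\subset[0,\omega_s/2]\setminus Z$ be compact. Suppose the disturbance spectra are bounded away from zero at all in-band aliases of $F$, and so are the meter spectra on $F$ in the noisy setting. Then every weak extension, with suitable spectra, has the same $\Phi_y$ on $F$.*

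*(b) For every finite $\rho\ge N_*$, there are spectra, rich on a band, for which a grid with different lines has the same $\Phi_y$ at all frequencies.*

*(c) There is $W_0$, depending on the grid and on $\omega_s$, with the following property. Let $W_0\le W\le\infty$. Suppose the disturbance spectra are bounded away from zero on $(-W_0,W_0)$, and so are the meter spectra at all frequencies in the noisy setting. Then every weak extension, with suitable spectra, has the same $\Phi_y$ at all frequencies.*

For Gaussian inputs, the two models in (b) and (c) give observed increments with the same law. Part (c) includes white disturbances. When competing spectra are unrestricted, some band limit is thus necessary at every sampling rate.

**Proof.** Consider the $N^2$ matrices $A_{j,r}$ with $0\le r<N_*$, together with the $e_je_j^T$ in the noisy setting. Let $\Delta(\nu)$ be the determinant of their vectorizations. By regularity, $\Delta$ is a nonzero rational function.

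If $\Delta(\nu+a\omega_s)$ is finite and nonzero at a real $\nu$, the generators for the window $a\le r<a+N_*$ form a real basis of the Hermitian matrices. On a compact set of such $\nu$, this remains true for all nearby grids, and the coordinate maps are uniformly bounded. A uniformly small Hermitian discrepancy can therefore be removed by uniformly small changes to the spectra in that window and, in the noisy setting, to the meter spectra.

These changes preserve positivity when the spectra are bounded away from zero. They also define even functions, because the numbers $|\nu+r\omega_s|$ are distinct for distinct pairs $(\nu,r)\in(0,\omega_s/2)\times\mathbb Z$.

(a) Let $Z$ contain $0$, $\omega_s/2$, the points where $R(\nu)$ changes, and the zeros and poles of $\Delta(\nu+a\omega_s)$ for each of the finitely many values $a=\min R(\nu)$. Outside $Z$ there are at least $N_*$ aliases. Give the extension the original spectra. The discrepancy on $F$ tends uniformly to zero with the added susceptances. Remove it using the first $N_*$ aliases.

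(b) Choose $F$ as in (a) containing a band. Use the spectra of Lemma 2.1 at the in-band aliases of $\pm F$, and zero elsewhere. In the noisy setting take unit meter spectra. Part (a) gives agreement on $F$. Off $F$, both observed spectra equal the unchanged meter spectrum.

(c) Choose $a\ge1$ so that $\Delta(\nu+a\omega_s)$ has no zero or pole on $[0,\omega_s/2]$, and put $W_0=(a+N_*)\omega_s$. It suffices to make the discrepancy uniformly small. For the aliases $r\ne0$, keep the original spectra. Their total discrepancy is uniformly small, because the spectra are bounded and $\|T(\hat\jmath\omega)\|=O(\omega^{-2})$ uniformly over nearby grids.

The alias $r=0$ needs an adjustment because $T$ has a pole at zero. The pole is simple, since the derivative of $\det L$ at zero is $\operatorname{tr}(\operatorname{adj}(\Lambda)D)>0$. Write
$$sT(s)=J+sT_0+O(s^2).$$
The identity $LT=I$ and symmetry give $J=\mathbf 1\mathbf 1^T/\operatorname{tr}D$ and $\Lambda T_0+DJ=I$. For $s=\hat\jmath\nu$ and the vector $\phi=(\phi_j(\nu))_j$, the contribution of this alias is
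$$\frac{(\mathbf 1^T\phi)\,\mathbf 1\mathbf 1^T}{\nu^2(\operatorname{tr}D)^2}+\frac{s\,\big(T_0\phi\,\mathbf 1^T-\mathbf 1(T_0\phi)^T\big)}{\nu^2\operatorname{tr}D}+\text{remainder}. \tag{5}$$
The remainder is jointly continuous in $\nu\in[0,\omega_s/2]$, $\phi$ and the susceptances.

For this alias take $\phi'=\phi+(\Lambda'-\Lambda)T_0\phi$, which is uniformly close to $\phi$. Then $\mathbf 1^T\phi'=\mathbf 1^T\phi$, and
$$\Lambda'T_0'\phi'=\phi'-DJ\phi'=\Lambda'T_0\phi .$$
Thus $T_0'\phi'-T_0\phi$ is a multiple of $\mathbf 1$. Both singular terms in (5) agree for the two models, and the remainders are uniformly close. Remove the total discrepancy using the window starting at $a$. ∎

**Remark (rational spectra).** Flat and low-order rational spectra are not rich, so Theorem 4.1 does not cover them. If the meters are noise-free and *both* models are required to have spectra that are rational on $(-W,W)$, aliasing can be undone for any finite $\rho$.

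To see this, let $\Gamma$ be the difference of their unaliased spectra. It is rational and satisfies $\sum_{r\in R}\Gamma(\nu+r\omega_s)=0$ for the alias set $R\neq\emptyset$ of any band. A pole of $\Gamma$ with largest real part could not cancel in this sum, so $\Gamma$ is a polynomial. Comparing leading coefficients gives $\Gamma=0$. The phase test of [1] can then be applied to the unaliased spectrum.

## 6. CONCLUSIONS

Exact topology learning in loopy grids remains possible far below the Nyquist rate, with no parametric model for the disturbances. For generic grids and spectra it succeeds when the undersampling factor is below $N$, or below $N-1$ with unknown meter noise. The guarantee fails at both thresholds.

We have not bounded the record length needed in Corollary 4.3, and we have not treated non-rich spectra against unrestricted competitors. Between the threshold and the bandwidth $W_0$, we also leave open whether the finitely many frequencies in $Z$ can help when the spectra are bounded away from zero there.

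## APPENDIX

### A. INDEPENDENCE OF ALIASES

In this appendix the parameters $M_j,D_j,b_{ij}$ are complex, and "generic" means outside a proper algebraic subset. Call points $s_1,s_2,\dots\in\mathbb C$ *admissible* if they are nonzero and $s_r\ne\pm s_{r'}$ for $r\ne r'$. Put
$$V(s)=\operatorname{span}_{\mathbb C}\{t_j(s)t_j(-s)^T:j\in\mathcal V\}.$$

**LEMMA A.1.** *Fix a tree on $N\ge1$ vertices and admissible points $s_1,\dots,s_{N+1}$. For generic parameters:*

*(i) each $L(\pm s_r)$ is invertible, and $T(\pm s_r)$ has no zero entry;*

*(ii) for each vertex $q$, the vectors $t_q(s_1),\dots,t_q(s_N)$ are linearly independent, and so are the $N+1$ vectors $(t_q(s_r),1)\in\mathbb C^{N+1}$;*

*(iii) $V(s_1)+\dots+V(s_N)=\mathbb C^{N\times N}$;*

*(iv) $V(s_1)+\dots+V(s_{N-1})$ and the diagonal matrices together span $\mathbb C^{N\times N}$.*

**Proof.** Each assertion says that finitely many rational functions of the parameters are nonzero. It suffices to give one example for each function. We use induction on $N$. For $N=1$ we have $T(s)=1/(M_1s^2+D_1s)$, and the assertions are immediate.

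For $N\ge2$, label a leaf as $N$, let $p$ be its neighbor, and put $n=N-1$ and $b=b_{pN}$. Let $T^0$, with columns $t_j^0$, belong to the tree without this leaf. Fix its parameters so that the induction hypothesis holds for every ordered selection of the given points. Choose
$$\sigma(s)=M_Ns^2+D_Ns=s(s-s_1+\tau).$$
As $\tau\to0$, the value $\sigma(s_1)$ tends to zero. By admissibility, its values at all the other points $\pm s_r$ stay away from zero.

For fixed small $\tau\ne0$ and $b\to0$, we have at each point $\pm s_r$
$$t_j=\begin{pmatrix}t_j^0+O(b)\\ bT^0_{pj}/\sigma+O(b^2)\end{pmatrix}\quad(j\le n),\qquad \sigma\,t_N=\begin{pmatrix}b\,t_p^0+O(b^2)\\ 1+O(b)\end{pmatrix}. \tag{6}$$
This proves (i). Below we let $b\to0$ first and then $\tau\to0$. Linear independence in the limit implies independence for a small $\tau\neq0$ and then a sufficiently small $b\neq0$.

(ii) Choose the leaf different from $q$. Divide coordinate $N$ by $b$ and let $b\to0$. The vectors become
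$$\big(t_q^0(s_r),\ T^0_{pq}(s_r)/\sigma(s_r)\big),$$
with an appended $1$ in the second assertion. Multiply the first vector by $\sigma(s_1)$ and let $\tau\to0$. It tends to a nonzero multiple of $e_N$. The other vectors are independent modulo $e_N$ by induction.

(iii) Describe a matrix by four parts: its upper $n\times n$ block, the first $n$ entries of its last column, the first $n$ entries of its last row, and its corner. Divide the second and third parts by $b$. This is an invertible linear map on matrices. By (6), as $b\to0$ the generator for $j\le n$ at $s=s_r$ tends to
$$\left(t_j^0(s)t_j^0(-s)^T,\ \ \frac{T^0_{pj}(-s)}{\sigma(-s)}\,t_j^0(s),\ \ \frac{T^0_{pj}(s)}{\sigma(s)}\,t_j^0(-s),\ \ 0\right). \tag{7}$$
The generator for $j=N$, multiplied by $\sigma(s)\sigma(-s)$, tends to
$$\big(0,\ t_p^0(s),\ t_p^0(-s),\ 1\big). \tag{8}$$
Multiply the generators (7) with $r=1$ by $\sigma(s_1)$, and let $\tau\to0$. The limits fall into three groups.

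1. The $n$ generators (7) with $r=1$ become $\big(0,0,T^0_{pj}(s_1)\,t_j^0(-s_1),0\big)$. By (i), they span all matrices supported on the third part.
2. The $N$ generators (8) have zero block. By (ii) for the smaller tree, their second and fourth parts $(t_p^0(s_r),1)$ are independent.
3. The $n^2$ generators (7) with $2\le r\le N$ have independent blocks, by (iii) for the smaller tree.

The three groups form a block triangular system of $n+N+n^2=N^2$ independent matrices.

(iv) Use the same limits at $s_1,\dots,s_n$. The first group again spans the third part, and $e_Ne_N^T$ spans the corner. The $n$ generators (8) have zero block, and their second parts $t_p^0(s_r)$ are independent by (ii). Finally, the generators (7) with $2\le r\le n$, together with $e_je_j^T$ for $j\le n$, have blocks spanning $\mathbb C^{n\times n}$ by induction. ∎

**Proof of Proposition 3.1.** Set $\nu=\omega_s/4$. The points $\hat\jmath(\nu+r\omega_s)$ for $0\le r\le N$ are admissible. Take the determinant of the $N^2$ vectorized generators of $U_{0,N_*}$ at this $\nu$, with $A_{j,r}$ replaced by $\chi_rA_{j,r}$. It is a polynomial in $(M,D,b)$.

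Set the susceptances outside a spanning tree to zero. Lemma A.1(i), together with (iii) for noise-free meters or (iv) for noisy meters, shows that this polynomial is not identically zero. Wherever it is nonzero, the generators are independent over $\mathbb K$, so the grid is regular. ∎

## REFERENCES

[1] S. Talukdar, D. Deka, B. Lundstrom, M. Chertkov and M. V. Salapaka. Learning exact topology of a loopy power grid from ambient dynamics. arXiv:1704.08356, 2017.

[2] D. Materassi and M. V. Salapaka. On the problem of reconstructing an unknown topology via locality properties of the Wiener filter. *IEEE Trans. Automatic Control*, 2012.

[3] S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka. Physics informed topology learning in networks of linear dynamical systems. *Automatica*, 2020. arXiv:1809.10535.

[4] H. Doddi, D. Deka, S. Talukdar and M. Salapaka. Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs. *AISTATS*, 2022. arXiv:2110.00852.

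[5] A. Rayas, J. Cheng, R. Anguluri, D. Deka and G. Dasarathy. Learning networks from wide-sense stationary stochastic processes. arXiv:2412.03768, 2024.

[6] V. R. Subramanian, A. Lamperski and M. V. Salapaka. Network structure identification from corrupt data streams. arXiv:2006.04690, 2020.

[7] A. Zahin, R. Anguluri, L. Sankar, O. Kosut and G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.

[8] M. Tyloo, R. Delabays and P. Jacquod. Reconstructing network structures from partial measurements. *Chaos* 31, 103117, 2021.

[9] P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics*, 1973.

[10] L. P. Hansen and T. J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, 1983.

[11] Z. Yue, J. Thunberg, L. Ljung, Y. Yuan and J. Gonçalves. System aliasing in dynamic network reconstruction: issues on low sampling frequencies. *IEEE Trans. Automatic Control*, 2021.

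[12] M. Gong, K. Zhang, B. Schölkopf, D. Tao and P. Geiger. Discovering temporal causal relations from subsampled data. *ICML*, 2015.

[13] A. Tank, E. B. Fox and A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*, 2019.

[14] W.-K. Ma, T.-H. Hsieh and C.-Y. Chi. DOA estimation of quasi-stationary signals with less sensors than sources and unknown spatial noise covariance: a Khatri–Rao subspace approach. *IEEE Trans. Signal Processing*, 2010.

[15] R. Roy and T. Kailath. ESPRIT: estimation of signal parameters via rotational invariance techniques. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1989.
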